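\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\rank}{\mathrm{rank}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{A Sharp Lifetime Analysis of the Oversampled Noisy Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the \emph{noisy power method} stays accurate.
Balcan, Du, Wang and Yu showed that, with extra columns in the iterate, its noise tolerance is governed by a wide spectral gap $(\sigma_k-\sigma_{q+1})$ in place of the consecutive gap $(\sigma_k-\sigma_{k+1})$.
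Their theorem prescribes the number of iterations, whereas the earlier bound of Hardt and Price holds for every sufficiently long run.
We show that this difference is unavoidable: noise obeying all of their conditions can later make the iterate exactly orthogonal to a leading eigenvector.
We also determine when this happens, including the leading constant.
If the noise has norm at most $\zeta$ on the top-$q$ eigen-space and the spectrum is finely spaced, the guarantee lasts for
$(1+o(1))(\sigma_k^2-\sigma_{q+1}^2)/\zeta^2$ iterations.
For runs of unlimited length, the worst-case tolerance is
$\zeta=(\frac12-o(1))(\sigma_k-\sigma_{q+1})/(q-k+1)$, which is half the average \emph{consecutive} gap.
The bad noise comes from a fixed sequence of positive semi-definite matrices that is independent of the random start and of the number of columns.
As consequences, we find the best possible logarithmic accuracy condition in the theorem of Balcan et al., and we construct data streams on which streaming PCA fails although every block is accurate.
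\end{abstract}

\section{Introduction}

Many algorithms for principal component analysis (PCA) can only multiply by the data matrix approximately, because of sampling, limited communication or noise added for privacy.
The \emph{noisy power method} of Hardt and Price \cite{HP} is a common model for them.
Given a positive semi-definite $d\times d$ matrix $\A$ with eigenvalues $\sigma_1\ge\cdots\ge\sigma_d$, it starts from a random orthonormal $\X_0\in\mathbb R^{d\times p}$ and repeats two steps for $\ell=1,\dots,L$:
\begin{enumerate}
\item \textbf{Noisy product}: $\Y_\ell=\A\X_{\ell-1}+\G_\ell$, where $\G_\ell$ is bounded but otherwise arbitrary.
\item \textbf{Orthonormalization}: $\X_\ell$ is the orthonormal factor in a QR factorization of $\Y_\ell$.
\end{enumerate}
The aim is for the span of $\X_L$ to nearly contain the top-$k$ eigen-space $\U_k$.

Hardt and Price proved that this succeeds when the noise is small relative to $(\sigma_k-\sigma_{k+1})$.
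Without noise, taking $p>k$ replaces this gap by a wider one \cite{Gu}.
Balcan, Du, Wang and Yu \cite{BDWY} extended that benefit to the noisy method, obtaining bounds in terms of $(\sigma_k-\sigma_{q+1})$ for any $k\le q\le p$.
Xu and Li \cite{XL} later gave an accelerated method with a wide-gap rate.
The closest lower bounds we know are due to Agui\'e, Even and Massouli\'e \cite{AEM}.
For the accelerated method with $p=k$, they show that noise conditions of the Hardt--Price type are tight up to constants, using a matrix with two distinct eigenvalues.

The theorems of \cite{HP} and \cite{BDWY} differ in one further respect.
The first requires $L=\Omega(\cdot)$ iterations and the second requires $L=\Theta(\cdot)$.
The reason is that the proof in \cite{BDWY} controls an auxiliary angle only for a limited time.
One might expect this to be a feature of the proof, since the method has converged by then and the noise is far smaller than the gap.
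The question matters because the gap, and hence the right $L$, is usually unknown, and because a streaming algorithm may run indefinitely.
We show that the time limit is real and compute it.

\subsection{Our contributions}

Throughout, $\eta$ bounds the norm of the noise and $\zeta\le\eta$ bounds the norm of its projection on the top-$q$ eigen-space.

\paragraph{The lifetime of the wide-gap guarantee}
For every matrix with a finely spaced spectrum, we construct bounded noise that removes the $k$th eigenvector from the iterate completely after about
\begin{equation}\label{eq:T}
T:=\frac{\sigma_k^2-\sigma_{q+1}^2}{\zeta^2}
\end{equation}
iterations (Theorem~\ref{thm:fail}).
Conversely, under the noise conditions of \cite{BDWY} the method stays accurate until time $(1-o(1))T$ (Theorem~\ref{thm:hold}).
The analysis of \cite{BDWY} covers $O(\sigma_q/\eta)$ iterations.
We know of no earlier result showing that the guarantee ever ends.

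\paragraph{Runs of unlimited length}
The construction works whenever the consecutive gaps between $\sigma_k$ and $\sigma_{q+1}$ are below $2\zeta$.
One gap slightly above $2\zeta$, away from the ends of this range, makes the guarantee permanent.
So in the long run the tolerance for projected noise is again set by consecutive gaps.

\paragraph{Applications}
The main theorem of \cite{BDWY} restricts the accuracy to $\epsilon=O(1/\log d)$ or smaller.
We show that this can be relaxed to $\epsilon=O(1/\sqrt{\log d})$ and no further.
The same example shows that their gap-independent theorem also needs a restriction on $\epsilon$.
For streaming PCA, we give a stream with second moment exactly $\A$, in which every block is close to $\A$, and on which the output misses a leading eigenvector.

\paragraph{Proof techniques}
We follow a single vector \emph{orthogonal} to the iterate.
Read backward in time, this vector performs a noisy power iteration of its own; the noiseless version of this duality is classical \cite{Watkins}.
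Pythagoras' theorem then shows that the squared residual $\|\A-\X_\ell\X_\ell^\top\A\|_2^2$ grows by at most $\|\G_\ell\|_2^2$ per iteration.
The lower bound attains this rate, up to a factor $1-o(1)$, while the missing vector climbs the entire spectrum.
To do so we spread the vector over many eigenvectors with weights from a truncated Gamma distribution.

Two older ideas guided the construction.
That small perturbations can exchange directions with similar growth rates is the basis of Millionshchikov's rotation method \cite{Mil} and of the work of Bochi and Viana \cite{BV}.
That the cheapest escape from a stable state follows the reversed dynamics is familiar from large deviations of gradient systems \cite{FW}.
We use no results from these works.

\subsection{Setup}

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\A$ for $\sigma_1\ge\cdots\ge\sigma_d\ge0$.
Put $\U_j=(u_1,\dots,u_j)$ and $\sigma_{d+1}=0$.
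We fix $k\le q\le p<d$ and assume $\Delta:=\sigma_k-\sigma_{q+1}>0$.
From now on $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural.
We write $\Pj_\ell=\X_\ell\X_\ell^\top$, and $v\perp\X$ means $\X^\top v=0$.
The subspace error and the residual are
\[
s_\ell:=\|(\I-\Pj_\ell)\U_k\|=\max_{v\perp\X_\ell,\,\|v\|=1}\|\U_k^\top v\|,\qquad
r_\ell:=\|(\I-\Pj_\ell)\A\|=\max_{v\perp\X_\ell,\,\|v\|=1}\|\A v\|.
\]
In particular, $u_k\perp\X_\ell$ implies $s_\ell=1$ and $r_\ell\ge\sigma_k$.
For $j\le p$, the largest principal angle between $\U_j$ and $\X_\ell$ satisfies
\begin{equation}\label{eq:cos}
\cos\theta_j(\U_j,\X_\ell)=\sqrt{1-\|(\I-\Pj_\ell)\U_j\|^2}=\min_{v\perp\X_\ell,\,\|v\|=1}\|(\I-\U_j\U_j^\top)v\|.
\end{equation}

\begin{defn}
Let $0<\zeta\le\eta$. The noise is \emph{$(\eta,\zeta)$-bounded} if $\|\G_\ell\|\le\eta$ and $\|\U_q^\top\G_\ell\|\le\zeta$ for all $\ell$.
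A symmetric positive semi-definite matrix $\B$ is \emph{admissible} if $\|\B-\A\|\le\eta$ and $\|\U_q^\top(\B-\A)\|\le\zeta$.
\end{defn}

If $\A_1,\A_2,\dots$ are admissible, then $\Y_\ell=\A_\ell\X_{\ell-1}$ is a run of the noisy power method with $(\eta,\zeta)$-bounded noise.
Our positive results allow adaptive noise, and any choice of QR factor when $\Y_\ell$ is rank deficient.
In our constructions every $\Y_\ell$ has full column rank almost surely.

The random start $\X_0$ is an orthonormal basis for the range of a standard Gaussian $d\times p$ matrix.
By \cite[Lemma 2.5]{HP}, for $\tau\ge1$ the event
\begin{equation}\label{eq:init}
\cos\theta_q(\U_q,\X_0)\ge\kappa_\tau:=\frac{\sqrt p-\sqrt{q-1}}{2\tau\sqrt d}
\end{equation}
has probability at least $1-\tau^{-\Omega(p+1-q)}-e^{-\Omega(d)}$.
Statement numbers in \cite{HP,BDWY} refer to the arXiv versions.

\section{A lifetime analysis of the noisy power method}

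We begin with the subspace guarantee of Balcan et al., in our notation.

\begin{thm}[{\cite[Theorem 2.2]{BDWY}}]\label{thm:old}
Let $\epsilon=O\big(\frac{\sigma_q}{\sigma_k}\min\{\frac1{\log(\sigma_k/\sigma_q)},\frac1{\log(\tau d)}\}\big)$, and let the noise be $(\eta,\kappa_\tau\eta)$-bounded with $\eta=O(\epsilon\Delta)$.
If $L=\Theta(\frac{\sigma_k}{\Delta}\log\frac{\tau d}{\epsilon})$, then $s_L\le\epsilon$ with probability at least $1-\tau^{-\Omega(p+1-q)}-e^{-\Omega(d)}$.
\end{thm}

Our main result shows what can happen if the iteration continues.
Part (a) uses noise fixed in advance and needs eigenvalues reaching down toward zero.
Part (b) lets the noise depend on $\X_0$ and assumes nothing about the eigenvalues after $\sigma_{p+1}$.

\begin{thm}[The guarantee expires]\label{thm:fail}
Let $0<\zeta\le\eta<\sigma_{q+1}$ and $\sigma_{p+1}>0$. Suppose that
\[
g:=\max_{k\le j\le q}(\sigma_j-\sigma_{j+1})<2\zeta,
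\qquad\text{and put}\qquad
T_+:=\frac{\sigma_k^2-\sigma_{q+1}^2}{(\zeta-g/2)^2}+\frac{10\,\sigma_k}{\zeta-g/2}.
\]
\begin{enumerate}
\item[(a)] Suppose $\sigma_j-\sigma_{j+1}\le\eta/2$ for $q<j\le d$.
There are admissible matrices $\A_1,\A_2,\dots$, depending on neither $\X_0$ nor $p$, such that almost surely the iteration $\Y_\ell=\A_\ell\X_{\ell-1}$ has $u_k\perp\X_L$ for all
\[
L\ge T_++50\,\sigma_{q+1}^2/\eta^2.
\]
\item[(b)] Suppose $\sigma_{p+1}>\eta$ and $\sigma_j-\sigma_{j+1}\le\eta/2$ for $q<j\le p$, and let $\tau\ge1$.
With probability at least $1-1/\tau$ over $\X_0$, there are admissible matrices $\A_1,\A_2,\dots$ for which $u_k\perp\X_L$ for all
\[
L\ge T_++\frac{16(\sigma_{q+1}^2-\sigma_{p+1}^2)}{\eta^2}+\frac{\sigma_{q+1}}{\zeta}\big(35+\log(\tau d)\big).
\]
\end{enumerate}
\end{thm}

The next theorem shows that the leading term of $T_+$ and the threshold $2\zeta$ are both best possible.

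\begin{thm}[The guarantee does not expire earlier]\label{thm:hold}
Let $\epsilon,\delta\in(0,1)$ and $\cos\theta_q(\U_q,\X_0)\ge\kappa>0$.
Suppose the noise is $(\eta,\zeta)$-bounded with
\[
\eta\le\frac{\delta\min\{\delta,\epsilon\}}{64}\,\Delta,\qquad \zeta\le\kappa\eta,
\qquad\text{and put}\qquad L_0:=\frac{8\sigma_k}{\delta\Delta}\log\frac{30}{\kappa\epsilon}.
\]
\begin{enumerate}
\item[(a)] We have $s_L\le\epsilon$ whenever $L_0\le L\le(1-\delta)T$.
\item[(b)] We have $s_L\le\epsilon$ for all $L\ge L_0$ if some $j\in\{k,\dots,q\}$ satisfies
\begin{equation}\label{eq:barrier}
\sigma_j-\sigma_{j+1}\ge2(1+\delta)\zeta,\qquad \sigma_j\ge\sigma_{q+1}+\delta\Delta,\qquad \sigma_{j+1}\le\sigma_k-\delta\Delta.
\end{equation}
Such a $j$ exists for every spectrum if $\zeta\le(1-3\delta)\frac{\Delta}{2(q-k+1)}$.
\end{enumerate}
\end{thm}

For fixed $\delta$, small $\epsilon$ and $\kappa=\kappa_\tau$, these are the noise conditions of Theorem~\ref{thm:old}.
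Together the two theorems give an abrupt transition at time $T$.

\begin{cor}[Sharp lifetime]\label{cor:sharp}
Fix $\epsilon,\delta\in(0,1)$ and $\tau\ge1$. Consider a sequence of instances of Theorem~\ref{thm:fail}(a) with
\[
\eta=o(\Delta),\qquad \zeta\le\kappa_\tau\eta,\qquad g=o(\zeta),\qquad p/d=o(\Delta/\sigma_{q+1}).
\]
Then $L_0=o(T)$ for $\kappa=\kappa_\tau$, and the following holds for all but finitely many instances.
On the event \eqref{eq:init}, every $(\eta,\zeta)$-bounded noise sequence gives $s_L\le\epsilon$ for $L_0\le L\le(1-\delta)T$.
Some such sequence almost surely gives $s_L=1$ for all $L\ge(1+\delta)T$.
\end{cor}
\begin{proof}
We have $T\ge\sigma_k\Delta/\zeta^2$ and $\kappa_\tau^2\le p/d$.
Hence $\sigma_k/\zeta\le(\zeta/\Delta)T$ and $\sigma_{q+1}^2/\eta^2\le\frac pd\cdot\frac{\sigma_{q+1}}{\Delta}T$ are both $o(T)$.
So the time in Theorem~\ref{thm:fail}(a) is $(1+o(1))T$.
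Also $T\ge\frac{\sigma_k}{\Delta}\kappa_\tau^{-2}(\Delta/\eta)^2$, which gives $L_0=o(T)$.
The remaining claim is Theorem~\ref{thm:hold}(a).
\end{proof}

\paragraph{Discussion}
Each matrix $\A_\ell$ in Theorem~\ref{thm:fail} is a good substitute for $\A$ when $\eta\ll\Delta$.
By the Davis--Kahan theorem \cite{DK}, its top-$q$ eigen-space contains $\U_k$ up to error $\eta/(\Delta-\eta)$.
The failure is caused by the way these matrices vary over time.
Adding columns does not help in part (a), since one sequence works for every $p<\rank(\A)$.

For unlimited runs, suppose $\sigma_k,\dots,\sigma_{q+1}$ are equally spaced, so that $g=\Delta/(q-k+1)$.
Under their other hypotheses, Theorem~\ref{thm:fail} gives failure for every $\zeta>g/2$, and Theorem~\ref{thm:hold}(b) gives permanent accuracy for $\zeta\le(1-3\delta)g/2$.
The latter holds for any spacing.
As $\eta/\Delta\to0$, the worst-case threshold is therefore $(\frac12-o(1))\Delta/(q-k+1)$.
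If $d\ge\epsilon^2p(q-k+1)^2$, the noise conditions of Theorem~\ref{thm:old} (with a small constant) already put $\zeta$ below this threshold, so its conclusion holds for all later iterations too.
Expiry is thus a phenomenon of large ranks, or of warm starts, where $\kappa$ and hence $\zeta$ can be larger.

\paragraph{Example: power-law decaying spectrum}
The motivating example of \cite{BDWY} is $\sigma_j=j^{-\alpha}$ with $\alpha>1$.
Let $k\to\infty$ with $q=2k$, $p=4k$ and $d=\lceil k\log^2k\rceil$.
Theorem~\ref{thm:old} permits
\[
\epsilon\asymp1/\log k,\qquad \eta\asymp k^{-\alpha}/\log k,\qquad \zeta\asymp k^{-\alpha}/\log^2k,
\]
and gives error $\epsilon$ after $\Theta(\log k)$ iterations.
The gaps between $\sigma_k,\dots,\sigma_d$ are at most $\alpha k^{-\alpha-1}=o(\zeta)$, and $\sigma_d=o(\eta)$.
So Corollary~\ref{cor:sharp} applies, and the error can equal $1$ after $\Theta(\log^4k)$ iterations.
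This is much less than the $\Theta(k\log k)$ iterations that the consecutive-gap analysis would recommend.
For an unlimited run the tolerance is $\zeta\asymp k^{-\alpha-1}$.
Up to logarithms, the factor $k$ gained for the projected noise is lost again.

\subsection{Proof of Theorem \ref{thm:fail}}\label{sec:fail}

A direct attack on $u_k$ fails, because the wide gap restores $u_k$ faster than the noise can remove it.
Instead, we start from a direction that is already missing from the iterate and move it gradually up the spectrum.

\begin{defn}
A \emph{$\gamma$-path} of length $n$ is a sequence of unit vectors $w_0,\dots,w_n$ such that $\|\A w_\ell-c_\ell w_{\ell-1}\|\le\gamma$ for some scalars $c_1,\dots,c_n$.
\end{defn}

Paths can be concatenated. The first lemma turns them into noise.

\begin{lem}\label{lem:realize}
Let $V$ be spanned by eigenvectors of $\A$ with eigenvalues greater than $\gamma$, and let $w_0,\dots,w_n$ be a $\gamma$-path in $V$.
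There are symmetric matrices $\E_\ell$ with range in $V$ and $\|\E_\ell\|\le\gamma$ such that
\begin{equation}\label{eq:carry}
w_\ell^\top(\A+\E_\ell)=c_\ell\,w_{\ell-1}^\top .
\end{equation}
The matrices $\A\pm\E_\ell$ are positive semi-definite and have the same range as $\A$.
\end{lem}

By \eqref{eq:carry}, if $w_{\ell-1}\perp\X$ then $w_\ell\perp(\A+\E_\ell)\X$.
The matrix $\A+\E_\ell$ is admissible if $\gamma\le\zeta$.
It is also admissible if $\gamma\le\eta$ and $V$ is orthogonal to $\U_q$.
Short moves can be made by a rotation in a plane.

\begin{lem}\label{lem:rotate}
Let $u,w$ be unit vectors with $\A u=\sigma u$, $\sigma>0$, $u^\top w\ge0$ and $\|(\A-\sigma\I)w\|\le\gamma_0$.
For every $\gamma_1>0$ there are $(\gamma_0+\gamma_1)$-paths in $\spn(u,w)$ from $u$ to $w$ and from $w$ to $u$, each of length $\lceil\pi\sigma/(2\gamma_1)\rceil$.
\end{lem}

Rotating from each eigenvector to the next would cost about $\sigma/\zeta$ steps per eigenvalue, which is too slow.
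The key lemma moves many coordinates at once.

\begin{lem}\label{lem:ladder}
Let $i\le j$ and $\sigma_j>0$, and suppose consecutive terms of $\sigma_i,\dots,\sigma_j$ differ by at most $g_0$.
For every $\nu>0$ there is a $(\nu+g_0/2)$-path from $u_j$ to $u_i$ in $\spn(u_i,\dots,u_j)$ of length at most
\[
\frac{\sigma_i^2-\sigma_j^2}{\nu^2}+\frac{2\pi\sigma_i}{\nu}+3 .
\]
\end{lem}

The last lemma supplies the first missing direction for part (b).

\begin{lem}\label{lem:start}
Let $\sigma_{p+1}>\zeta$ and $\tau\ge1$.
With probability at least $1-1/\tau$, there is a $\zeta$-path in $\spn(u_1,\dots,u_{p+1})$ from a vector $w_0\perp\X_0$ to $u_{p+1}$ of length at most $\frac{\sigma_{p+1}}{\zeta}(6+\log(\tau d))$.
\end{lem}

These four lemmas are proved in Appendix~\ref{app:fail}.

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Both parts end in the same way.
Lemma~\ref{lem:ladder} with $g_0=g$ and $\nu=\zeta-g/2$ gives a $\zeta$-path from $u_{q+1}$ to $u_k$.
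Its length is at most $T_+$, because $\nu<\sigma_k$.
Since $\sigma_{q+1}>\zeta$, Lemma~\ref{lem:realize} realizes it by admissible matrices.
After this \emph{final path} we take $\A_\ell=\A$ forever.

(a) Let $m$ be the least index with $\sigma_m\le\eta$.
The assumptions give $q+2\le m\le d$ and $\sigma_m>\eta/2$.
The matrix $\A_1=\A-\sigma_mu_mu_m^\top$ is admissible and satisfies $u_m^\top\A_1=0$.
Next, Lemma~\ref{lem:ladder} with $g_0=\eta/2$ and $\nu=\eta/4$ gives an $(\eta/2)$-path from $u_m$ to $u_{q+1}$.
It lies in $\spn(u_{q+1},\dots,u_m)$, which is orthogonal to $\U_q$, so Lemma~\ref{lem:realize} realizes it by admissible matrices.
So far we have used at most
\[
1+16\sigma_{q+1}^2/\eta^2+8\pi\sigma_{q+1}/\eta+3\le50\,\sigma_{q+1}^2/\eta^2
\]
iterations. Append the final path. Repeated use of \eqref{eq:carry} gives
\begin{equation}\label{eq:kill}
u_k^\top\A_L\cdots\A_2\A_1=0
\end{equation}
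for all $L$ in the stated range.
The range of $\A_1$ lies in that of $\A$, on which all later factors are invertible.
So the product has rank $\rank(\A)-1\ge p$.
Almost surely, therefore, every $\Y_\ell$ has full column rank and $\X_L$ has the same range as $\A_L\cdots\A_1\X_0$.
Now \eqref{eq:kill} gives $u_k\perp\X_L$.

(b) Concatenate the path of Lemma~\ref{lem:start}, an $(\eta/2)$-path from $u_{p+1}$ to $u_{q+1}$ obtained as in (a), and the final path.
The first two have total length at most
\[
\frac{\sigma_{q+1}}{\zeta}\big(6+\log(\tau d)+8\pi+3\big)+\frac{16(\sigma_{q+1}^2-\sigma_{p+1}^2)}{\eta^2},
\]
and $9+8\pi<35$.
Since $\sigma_{p+1}>\eta$, Lemma~\ref{lem:realize} realizes all three by admissible matrices with the same range and kernel as $\A$.
Almost surely the range of $\X_0$ meets this kernel only in $0$, so every $\Y_\ell$ has full column rank.
Starting from $w_0\perp\X_0$, Eq.~\eqref{eq:carry} gives $u_k\perp\X_L$ at the end of the path and at all later times.
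\end{proof}

\begin{rem}[Losing the whole target space]
Apply part (a) with $k=1$, and replace each of $\A,\A_1,\A_2,\dots$ by its Kronecker product with $\I_n$.
The new matrices are admissible for the intermediate rank $nq$.
By \eqref{eq:kill}, an iterate with $np$ columns becomes orthogonal to the entire top-$n$ eigen-space in the same number of steps.
\end{rem}

\begin{rem}[Rounding errors]
The fixed sequence in part (a) relies on exact arithmetic, but an adversary who sees the iterate can correct errors as they occur.
If $\|\X_{\ell-1}^\top w_{\ell-1}\|\le\xi$ along a $\gamma$-path, then $\G_\ell=-w_\ell w_\ell^\top\A\X_{\ell-1}$ has norm at most $\gamma+\sigma_1\xi$ and restores $w_\ell\perp\Y_\ell$ exactly.
\end{rem}

\subsection{Proof of Theorem \ref{thm:hold}}\label{sec:hold}

The analysis in \cite{BDWY} maintains a lower bound on $\cos\theta_q(\U_q,\X_\ell)$, which limits it to $O(\sigma_q/\eta)$ iterations.
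We use this angle only at time $0$, by tracing a missing direction back to the start.
Write $b(v):=\|(\I-\U_q\U_q^\top)v\|$.

\begin{lem}\label{lem:back}
Let the noise be $(\eta,\zeta)$-bounded. For $v\perp\X_\ell$, put $y=(\I-\Pj_{\ell-1})\A v$ and $e=y-\A v$. Then $y\perp\X_{\ell-1}$ and
\[
\|e\|\le\min\{\eta\|v\|,\ \zeta\|v\|+\eta\,b(v)\},\qquad
\|y\|^2=\|\A v\|^2-\|e\|^2,\qquad
\|\A y\|\,\|v\|\ge\|y\|^2 .
\]
Moreover, $r_\ell^2\le r_{\ell-1}^2+\|\G_\ell\|^2$ and
\begin{equation}\label{eq:srec}
\sigma_ks_\ell\le r_{\ell-1}s_{\ell-1}+\eta .
\end{equation}
\end{lem}

By \eqref{eq:srec}, the subspace error contracts as long as the residual stays below $\sigma_k$.
The next lemma shows that over many iterations the squared residual grows at rate about $\zeta^2$, which can be much smaller than $\eta^2$.
It does not involve $k$.

\begin{lem}\label{lem:res}
Let $\cos\theta_q(\U_q,\X_0)\ge\kappa>0$, and let the noise be $(\eta,\zeta)$-bounded with $\zeta\le\kappa\eta$.
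For every $h\ge2\eta$ and every $L\ge(2+\sigma_{q+1}/h)\log(2/\kappa)$,
\[
r_L^2\le(\sigma_{q+1}+2h)^2+(1+\eta/h)^2L\zeta^2 .
\]
\end{lem}

Finally, a single gap above $2\zeta$ stops missing directions from climbing further.

\begin{lem}\label{lem:cone}
Under the assumptions of Theorem~\ref{thm:hold}, let $j\in\{k,\dots,q\}$ satisfy \eqref{eq:barrier} and put $h=\delta\Delta/8$.
Then $\cos\theta_j(\U_j,\X_\ell)\ge1/3$ for all $\ell\ge(2+\sigma_{q+1}/h)\log(2/\kappa)$.
\end{lem}

These three lemmas are proved in Appendix~\ref{app:hold}.

\begin{proof}[Proof of Theorem \ref{thm:hold}]
Put $h=\delta\Delta/8$, so that $\eta/h\le\min\{\delta,\epsilon\}/8$.
Let $\ell_0=\lceil(2+\sigma_{q+1}/h)\log(2/\kappa)\rceil$.
Since $\sigma_{q+1}\le\sigma_k-8h$, we have $\ell_0\le(\sigma_k/h)\log(2/\kappa)$.
In each case we find an integer $\ell_1\le\ell_0+2\sigma_k/h$ such that
\begin{equation}\label{eq:rbound}
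r_\ell\le\sigma_k-2h\qquad\text{for }\ell_1\le\ell\le L .
\end{equation}
This suffices. Indeed, $L\ge L_0$ and $\log 30\ge2+\log4$ give $L-\ell_1\ge(\sigma_k/h)\log(2/\epsilon)$, and then \eqref{eq:srec} yields
\[
s_L\le(1-2h/\sigma_k)^{L-\ell_1}+\eta/(2h)\le\epsilon .
\]

(a) Take $\ell_1=\ell_0$ and write $D=\sigma_k^2-\sigma_{q+1}^2\ge\sigma_k\Delta$.
By convexity, $(\sigma_{q+1}+2h)^2\le\sigma_{q+1}^2+\delta D/4$.
For $\ell\le(1-\delta)T$ we also have
\[
(1+\eta/h)^2\ell\zeta^2\le(1+\delta/8)^2(1-\delta)D\le(1-3\delta/4)D.
\]
Lemma~\ref{lem:res} gives $r_\ell^2\le\sigma_k^2-\delta D/2\le\sigma_k^2-4h\sigma_k$, which implies \eqref{eq:rbound}.

(b) Let $n=\lceil(2+\sigma_{j+1}/h)\log6\rceil$ and $\ell_1=\ell_0+n$.
Since $\sigma_{j+1}\le\sigma_k-8h$, we have $n\le2\sigma_k/h$.
For $\ell\ge\ell_1$, Lemma~\ref{lem:cone} gives $\cos\theta_j(\U_j,\X_{\ell-n})\ge1/3$.
Apply Lemma~\ref{lem:res} to the $n$ iterations starting at $\X_{\ell-n}$, with $(q,\kappa,\eta,\zeta)$ replaced by $(j,\frac13,3\eta,\eta)$.
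This is allowed because $h\ge8\eta$. It gives
\[
r_\ell^2\le(\sigma_k-6h)^2+(11/8)^2n\eta^2\le(\sigma_k-6h)^2+\sigma_kh/16\le(\sigma_k-2h)^2 ,
\]
where the last step uses $8h\le\sigma_k$.

For the last claim of (b), note that its hypothesis forces $\delta<1/3$.
The $q-k+1$ intervals $[\sigma_{j+1},\sigma_j]$ with $k\le j\le q$ cover $[\sigma_{q+1}+\delta\Delta,\sigma_k-\delta\Delta]$.
One of them meets it in length at least $(1-2\delta)\Delta/(q-k+1)$.
That $j$ satisfies \eqref{eq:barrier}, because $(1+\delta)(1-3\delta)\le1-2\delta$.
\end{proof}

\subsection{The accuracy condition and gap-independent bounds}

The lifetime can be shorter than the iteration count prescribed in \cite{BDWY}.
This determines how far the logarithmic condition on $\epsilon$ in Theorem~\ref{thm:old} can be weakened.

\begin{cor}\label{cor:log}
Let $\tau\ge1$.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:old} remains true for every $\epsilon\in(0,1)$ with $\epsilon\le1/\sqrt{\log(\tau d)}$.
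\item[(b)] Let $d=4q$, $p=2q$ and $\A=\frac1d\,\mathrm{diag}(d,d-1,\dots,1)$.
Fix $\tau$, and let $d\to\infty$ with $\eta\le1/2$ and $\eta\sqrt{\log d}\to\infty$.
For some $N=o(\log d)$ and some $(\eta,\kappa_\tau\eta)$-bounded noise, almost surely $u_1\perp\X_L$ for all $L\ge N$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Let $L=\lceil C\frac{\sigma_k}{\Delta}\log\frac{\tau d}{\epsilon}\rceil$ with $C\ge128$, and let $\eta=c\epsilon\Delta$ with $c\le\min\{1/256,1/\sqrt{6C}\}$.
We use Theorem~\ref{thm:hold}(a) with $\delta=1/2$ on the event \eqref{eq:init}.
Since $1/\kappa_\tau\le4\tau d$ and $d\ge2$, we have $L\ge L_0$.
Since $\epsilon^2\log(\tau d/\epsilon)\le2$ and $T\ge\sigma_k/(c^2\epsilon^2\Delta)$, we have $L\le3C\sigma_k/(\epsilon^2\Delta)\le T/2$.

(b) Here $\sigma_{q+1}=3/4$ and $\kappa_\tau\ge1/(10\tau)$.
All gaps equal $1/d$, which is at most $\min\{\kappa_\tau\eta,\eta/2\}$ for large $d$.
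Theorem~\ref{thm:fail}(a) with $k=1$ gives $N=O(\tau^2/\eta^2)$.
\end{proof}

In part (b) we have $\Delta=1/4$ for $k=1$.
So, whatever constants are chosen, Theorem~\ref{thm:old} cannot be extended to any $\epsilon\in(0,1)$ with $\epsilon=\omega(1/\sqrt{\log d})$.

Gap-independent bounds expire as well.
Lemma~\ref{lem:res} is such a bound, and its term $L\zeta^2$ is asymptotically tight, because in Corollary~\ref{cor:sharp} the squared residual reaches $\sigma_k^2=\sigma_{q+1}^2+T\zeta^2$ at time $(1+o(1))T$.
For target rank $q$, Theorem 2.3 of \cite{BDWY} asserts that $r_L\le(1+\epsilon)\sigma_{q+1}$ when $\eta=O(\epsilon^2\sigma_{q+1})$, $\zeta=\kappa_\tau\eta$ and $L=\Theta(\epsilon^{-1}\log(\tau d/\epsilon))$.
It is stated for all $\epsilon\in(0,1)$, although Lemma B.1 in its proof assumes $\epsilon=O(1/\log(\tau d))$.
Some assumption of this kind is necessary.
For any fixed $\epsilon<1/3$ and large $d$, Corollary~\ref{cor:log}(b) gives $r_L=\frac43\sigma_{q+1}$ at the prescribed $L$.
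Both failures come from running too long: by Theorem~\ref{thm:hold} and Lemma~\ref{lem:res}, an earlier iterate is accurate when the constants in the noise bounds are small.

\section{Application to memory-efficient streaming PCA}

The algorithm of Mitliagkas, Caramanis and Jain \cite{MCJ} cuts a stream of points into blocks.
It sets $\Y_\ell=\A_\ell\X_{\ell-1}$, where $\A_\ell$ is the average of $zz^\top$ over the points $z$ of block $\ell$.
The analyses in \cite{HP,BDWY} use the randomness of the data only to bound the noise of each block.
Theorem~\ref{thm:hold} shows that such bounds suffice for up to $(1-\delta)T$ blocks.
They do not suffice for longer streams, even if the errors of the blocks cancel exactly.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:fail}(a), let $N=\lceil T_++50\sigma_{q+1}^2/\eta^2\rceil$.
There is a stream of $2N$ blocks, each of $d$ points, such that the second moment of every block is admissible, the second moment of the whole stream equals $\A$, and the output is almost surely orthogonal to $u_k$.
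\end{cor}
\begin{proof}
Take $\A_1,\dots,\A_N$ from the proof of Theorem~\ref{thm:fail}(a).
Each $2\A-\A_\ell$ is admissible and has the same range as $\A$, by Lemma~\ref{lem:realize} and the formula for $\A_1$.
Every positive semi-definite matrix is the second moment of $d$ points, namely suitable multiples of its eigenvectors.
Use blocks with second moments $2\A-\A_1,\dots,2\A-\A_N,\A_1,\dots,\A_N$, in this order.
Their average is $\A$.
Their product, in the order applied, has rank $\rank(\A)-1\ge p$, and its range is orthogonal to $u_k$ by \eqref{eq:kill}.
\end{proof}

\section{Conclusions and Future Work}

Under worst-case noise, the wide gap protects the noisy power method for $(\sigma_k^2-\sigma_{q+1}^2)/\zeta^2$ iterations.
After that, protection depends on consecutive gaps.
A long run at the noise level of \cite{BDWY} therefore needs, in general, a stopping rule, restarts, or an assumption on the noise beyond its norm.

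When the gaps are comparable to $\zeta$, our bounds place the lifetime between about $T$ and about $T/(1-g/(2\zeta))^2$, and we have not determined its exact value.
It would also be interesting to find the lifetime of the momentum methods of \cite{XL,AEM} under a wide gap.

\appendix

\section{Proofs of technical lemmas in Sec.~\ref{sec:fail}}\label{app:fail}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Let $e=c_\ell w_{\ell-1}-\A w_\ell$. This vector lies in $V$ and has norm at most $\gamma$.
If $e=0$, take $\E_\ell=0$.
Otherwise, choose a symmetric orthogonal map of $V$ (the identity or a reflection) that sends $w_\ell$ to $e/\|e\|$.
Let $\E_\ell$ be $\|e\|$ times this map on $V$, and zero on $V^\perp$.
Then $(\A+\E_\ell)w_\ell=c_\ell w_{\ell-1}$, which is \eqref{eq:carry}.
The matrices $\A\pm\E_\ell$ preserve $V$, are positive definite on $V$, and agree with $\A$ on $V^\perp$.
\end{proof}

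\begin{proof}[Proof of Lemma \ref{lem:rotate}]
The case $w=u$ is trivial.
Otherwise write $w=x_{\phi_0}$, where $x_\phi=u\cos\phi+z\sin\phi$, the unit vector $z$ is orthogonal to $u$, and $0<\phi_0\le\pi/2$.
For $0\le\phi\le\phi_0$,
\[
\|(\A-\sigma\I)x_\phi\|=\|(\A-\sigma\I)z\|\sin\phi\le\gamma_0 .
\]
Divide $[0,\phi_0]$ into $\lceil\pi\sigma/(2\gamma_1)\rceil$ equal parts.
Neighboring points $x,x'$ satisfy $\|x-x'\|\le\gamma_1/\sigma$.
Hence $\|\A x-\sigma x'\|\le\gamma_0+\gamma_1$ in either order.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ladder}]
If $\sigma_i=\sigma_j$, use Lemma~\ref{lem:rotate} with $\gamma_0=0$ and $\gamma_1=\nu$. Otherwise set
\[
n=\Big\lceil\frac{\sigma_i^2-\sigma_j^2}{\nu^2}\Big\rceil,\qquad
\nu_0=\sqrt{\frac{\sigma_i^2-\sigma_j^2}{n}}\le\nu,\qquad
t_0=\frac{\sigma_j^2}{\nu_0^2},\qquad t_1=\frac{\sigma_i^2}{\nu_0^2}=t_0+n .
\]
We first build a path for the operator of multiplication by $\nu_0\sqrt x$ on $L^2[t_0,t_1]$, whose spectrum is $[\sigma_j,\sigma_i]$. We then transfer it to $\A$.

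\medskip\noindent\emph{Step 1: a path of functions.}
For $t\in[t_0,t_1]$, let $\psi_t$ be the probability density on $[t_0,t_1]$ proportional to $x^{t-1}\exp(-x)$.
Let $\mathbb E_t$ denote expectation under $\psi_t$, and put $m_t=\mathbb E_t[x]$ and $f_t=\sqrt{\psi_t}$.
We use a truncated form of the classical integration by parts identity for the Gamma distribution (see \cite{DZ}).
Since $(x\psi_t)'=(t-x)\psi_t$, every smooth $\varphi$ with $\varphi(t_0)\le0\le\varphi(t_1)$ satisfies
\begin{equation}\label{eq:parts}
\mathbb E_t[(x-t)\varphi(x)]=\mathbb E_t[x\varphi'(x)]-\big[x\varphi(x)\psi_t(x)\big]_{t_0}^{t_1}\le\mathbb E_t[x\varphi'(x)] .
\end{equation}
Taking $\varphi(x)=x-m_t$ gives $\mathbb E_t[(x-m_t)^2]\le m_t$.
For $t\le t_1-1$ we have $f_{t+1}=\sqrt{x/m_t}\,f_t$, and therefore
\begin{equation}\label{eq:step}
\big\|\sqrt x\,f_{t+1}-\sqrt{m_t}\,f_t\big\|_{L^2}^2=\frac{\mathbb E_t[(x-m_t)^2]}{m_t}\le1 .
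\end{equation}
Next, since $|\tanh y|\le|y|$,
\[
(\sqrt x-\sqrt t)^2=(x-t)\tanh\big(\tfrac14\log(x/t)\big)\le\tfrac14(x-t)\log(x/t).
\]
Taking $\varphi(x)=\log(x/t)$ in \eqref{eq:parts} thus gives
\begin{equation}\label{eq:width}
\big\|\sqrt x\,f_t-\sqrt t\,f_t\big\|_{L^2}\le\tfrac12 .
\end{equation}

\medskip\noindent\emph{Step 2: transfer to $\A$.}
Partition $[t_0,t_1]$ into intervals $J_i,\dots,J_j$, some possibly empty, by assigning $x$ to an index $a$ for which $\sigma_a$ is nearest to $\nu_0\sqrt x$.
Then $|\sigma_a-\nu_0\sqrt x|\le g_0/2$ on $J_a$. Define
\[
z_t=\sum_{a=i}^j\|f_t\|_{L^2(J_a)}\,u_a .
\]
This is a unit vector with nonnegative coordinates.
For $c\ge0$ and $t,t'\in[t_0,t_1]$, the reverse triangle inequality on each $J_a$ gives
\begin{equation}\label{eq:transfer}
\|\A z_{t'}-cz_t\|
\le\Big(\sum_{a=i}^j\|\sigma_af_{t'}-cf_t\|_{L^2(J_a)}^2\Big)^{1/2}
\le\big\|\nu_0\sqrt x\,f_{t'}-cf_t\big\|_{L^2}+\frac{g_0}2 .
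\end{equation}
Take $t'=t+1$ and $c=\nu_0\sqrt{m_t}$.
By \eqref{eq:step}, the sequence $z_{t_0},z_{t_0+1},\dots,z_{t_1}$ is a $(\nu+g_0/2)$-path of length $n$.

\medskip\noindent\emph{Step 3: the two ends.}
Take $t'=t\in\{t_0,t_1\}$ and $c=\nu_0\sqrt t$ in \eqref{eq:transfer}. By \eqref{eq:width},
\[
\|(\A-\sigma_j\I)z_{t_0}\|\le\frac{\nu+g_0}2,\qquad \|(\A-\sigma_i\I)z_{t_1}\|\le\frac{\nu+g_0}2 .
\]
Lemma~\ref{lem:rotate} with $\gamma_1=\nu/2$ gives $(\nu+g_0/2)$-paths from $u_j$ to $z_{t_0}$ and from $z_{t_1}$ to $u_i$.
Each has length at most $\pi\sigma_i/\nu+1$.
Concatenating the three paths proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Write $V=\spn(u_1,\dots,u_{p+1})$, $u=u_{p+1}$ and $\sigma=\sigma_{p+1}$.
Almost surely the vectors of $V$ orthogonal to $\X_0$ form a line, and by rotation invariance this line is uniformly distributed in $V$.
A coordinate of a uniform unit vector in $\mathbb R^{p+1}$ has absolute value below $x$ with probability at most $x\sqrt{p+1}$.
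So with probability at least $1-1/\tau$, the line contains a unit vector $w_0$ with $u^\top w_0\ge1/(\tau d)$.

Let $\B$ be the restriction of $\A-\zeta uu^\top$ to $V$, which is positive definite.
Put $w_\ell=\B^{-\ell}w_0/\|\B^{-\ell}w_0\|$.
This is a $\zeta$-path, because $\B w_\ell$ is a multiple of $w_{\ell-1}$.
Let $n=\lceil(\sigma/\zeta)\log(2\tau d)\rceil\ge\sigma/\zeta$.
Comparing the $a$th coordinate of $\B^{-n}w_0$ with its last coordinate gives, for $a\le p$,
\[
|u_a^\top w_n|\le\tau d\,|u_a^\top w_0|\Big(\frac{\sigma-\zeta}{\sigma_a}\Big)^n .
\]
Bernoulli's inequality gives $(\sigma_a-\sigma)(\sigma/\sigma_a)^n\le\sigma/n\le\zeta$. Hence
\[
\|(\A-\sigma\I)w_n\|\le\tau d\,\zeta\,(1-\zeta/\sigma)^n\le\zeta/2 .
\]
Since $u^\top w_n>0$, Lemma~\ref{lem:rotate} extends the $\zeta$-path to $u$ in $\lceil\pi\sigma/\zeta\rceil$ more steps.
The total length is at most $(\sigma/\zeta)(\log(2\tau d)+\pi+2)\le(\sigma/\zeta)(6+\log(\tau d))$.
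\end{proof}

\section{Proofs of technical lemmas in Sec.~\ref{sec:hold}}\label{app:hold}

\begin{proof}[Proof of Lemma \ref{lem:back}]
From $\Y_\ell^\top v=0$ we get $\X_{\ell-1}^\top\A v=-\G_\ell^\top v$.
Hence $e=-\Pj_{\ell-1}\A v=\X_{\ell-1}\G_\ell^\top v$ and $\|e\|=\|\G_\ell^\top v\|\le\eta\|v\|$.
Splitting $v$ along $\U_q$ and its complement gives the other bound on $\|e\|$.
The vectors $y$ and $e$ are orthogonal, so $\|\A v\|^2=\|y\|^2+\|e\|^2$.
Also $\|y\|^2=y^\top\A v\le\|\A y\|\|v\|$.

Now let $\|v\|=1$. Then $\|y\|\le r_{\ell-1}$, so $\|\A v\|^2\le r_{\ell-1}^2+\|\G_\ell\|^2$. Since $y\perp\X_{\ell-1}$,
\[
\sigma_k\|\U_k^\top v\|\le\|\U_k^\top\A v\|\le\|\U_k^\top y\|+\|e\|\le s_{\ell-1}r_{\ell-1}+\eta .
\]
Maximizing over $v$ gives the last two claims.
\end{proof}

Both remaining proofs use the notation
\[
\lambda=\sigma_{q+1}+\eta+h,\qquad \rho=\frac{\sigma_{q+1}+\eta}{\lambda}=1-\frac h\lambda .
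\]
For $h\ge2\eta$ we have $\lambda/h<2+\sigma_{q+1}/h$, and so
\begin{equation}\label{eq:rho}
\rho^\ell<\kappa/2\qquad\text{whenever }\ell\ge(2+\sigma_{q+1}/h)\log(2/\kappa).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Put $\bar\zeta=(1+\eta/h)\zeta\le3\eta/2$ and $S_n=\sum_{i=0}^{n-1}(\bar\zeta+\eta\rho^i)^2$. Then
\[
S_L\le L\bar\zeta^2+(2\bar\zeta\eta+\eta^2)\lambda/h\le L\bar\zeta^2+2\eta\lambda .
\]
Also $\lambda^2+2\eta\lambda\le(\lambda+\eta)^2\le(\sigma_{q+1}+2h)^2$.
It therefore suffices to prove $r_L^2\le\lambda^2+S_L$.

Suppose instead that $r_L^2>\lambda^2+S_L$.
For $n=0,\dots,L$ we construct unit vectors $v_n\perp\X_{L-n}$ with
\begin{equation}\label{eq:induct}
\|\A v_n\|^2\ge r_L^2-S_n,\qquad b(v_n)\le\rho^n+\zeta/h .
\end{equation}
Take $v_0$ to attain the maximum defining $r_L$.
Given $v_n$ with $n<L$, let $y$ and $e$ be as in Lemma~\ref{lem:back}. Then
\[
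\|e\|\le\zeta+\eta\,b(v_n)\le\bar\zeta+\eta\rho^n,\qquad
\|y\|^2=\|\A v_n\|^2-\|e\|^2\ge r_L^2-S_{n+1}>\lambda^2 .
\]
Set $v_{n+1}=y/\|y\|$.
Lemma~\ref{lem:back} gives $\|\A v_{n+1}\|\ge\|y\|$, which is the first part of \eqref{eq:induct}.
For the second part,
\[
b(v_{n+1})\le\frac{\sigma_{q+1}b(v_n)+\|e\|}{\lambda}\le\rho\,b(v_n)+\frac\zeta\lambda\le\rho^{n+1}+\frac\zeta h .
\]
By \eqref{eq:rho} and $\zeta/h\le\kappa/2$, the unit vector $v_L\perp\X_0$ has $b(v_L)<\kappa$.
By \eqref{eq:cos}, this contradicts $\cos\theta_q(\U_q,\X_0)\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
We use an invariant cone, as in the theory of dominated splittings \cite{BV}. Define
\[
a_+(v)=\|\U_j^\top v\|,\qquad a_-(v)=\|(\I-\U_j\U_j^\top)v\|,\qquad \Phi(v)=a_+(v)-a_-(v)-\delta\,b(v).
\]
Note that $b\le a_-$, because $j\le q$.

Suppose $v\perp\X_\ell$ has $\Phi(v)>0$, where $\ell\ge1$, and let $y$ and $e$ be as in Lemma~\ref{lem:back}.
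Since $a_+(v)>a_-(v)$, we have $\|v\|\le\sqrt2\,a_+(v)$.
Thus $\|e\|\le\sqrt2\,\zeta a_+(v)+\eta\,b(v)$, and
\[
a_+(e)+a_-(e)+\delta\,b(e)\le\sqrt2(1+\delta)\|e\|\le2(1+\delta)\zeta\,a_+(v)+3\eta\,b(v).
\]
With $\mu=\sigma_j-2(1+\delta)\zeta$, it follows that
\[
\Phi(y)\ge\mu\,a_+(v)-\sigma_{j+1}a_-(v)-(\sigma_{q+1}+3\eta/\delta)\,\delta\,b(v).
\]
The first condition in \eqref{eq:barrier} gives $\mu\ge\sigma_{j+1}$.
The second, together with $\delta\Delta\ge64\eta/\delta$, gives $\mu\ge\sigma_{q+1}+\delta\Delta-4\eta\ge\sigma_{q+1}+3\eta/\delta>0$.
Hence $\Phi(y)\ge\mu\Phi(v)>0$, and the backward step can be repeated from $y\perp\X_{\ell-1}$.

Since $\sigma_j\ge\sigma_{q+1}+8h$ and $h\ge8\eta$, each such step also satisfies
\[
a_+(y)\ge(\sigma_j-\sqrt2\,\eta)\,a_+(v)\ge\lambda\,a_+(v),\qquad
b(y)\le(\sigma_{q+1}+\eta)\,b(v)+\sqrt2\,\zeta\,a_+(v).
\]
So $b(y)/a_+(y)\le\rho\,b(v)/a_+(v)+\sqrt2\,\zeta/\lambda$, and this ratio starts below $1$.
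If $\ell$ is as large as in the statement, then after $\ell$ backward steps we reach a nonzero $v'\perp\X_0$ with
\[
\frac{b(v')}{\|v'\|}\le\frac{b(v')}{a_+(v')}\le\rho^\ell+\frac{\sqrt2\,\zeta}{h}<\kappa ,
\]
by \eqref{eq:rho} and $\zeta/h\le\kappa/8$.
By \eqref{eq:cos}, this contradicts $\cos\theta_q(\U_q,\X_0)\ge\kappa$.

Therefore every unit vector $v\perp\X_\ell$ has $\Phi(v)\le0$.
Then $a_+(v)\le2a_-(v)$, so $a_-(v)\ge1/\sqrt5>1/3$.
The lemma follows from \eqref{eq:cos}.
\end{proof}

\end{document}
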